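# A Sharp Threshold for Limit Laws of the Gibbs Frequency Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maller and Shemehsavar obtained the limit law of the large blocks of a Pitman–Yor partition of $\{1,\dots,n\}$ conditioned to have $\lfloor xn^\alpha\rfloor$ blocks, $0<\alpha<1$. We determine how far this extends to Gibbs-type partitions with an arbitrary fixed sequence of positive weights. Suppose the number of blocks is $xn^\alpha+o(\sqrt{n^\alpha\log n})$. Then the only possible limits of the ranked block frequencies, as $n\to\infty$ through all integers, are a single block, pure dust, and the conditional Pitman–Yor limits. The last occur exactly when the weights can be exponentially tilted and normalised into a probability distribution with tail asymptotic to $cn^{-\alpha}$. The order of the error term is sharp. Whenever $w_n/\sqrt{n^\alpha\log n}\to\infty$, we construct one weight sequence for which every point of Kingman's simplex is the limit, for a suitable choice of the number of blocks within $w_n$ of $xn^\alpha$.

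**Keywords:** Gibbs-type partitions; frequency spectrum; Pitman–Yor model; Poisson–Kingman distribution; conditioned random walk; condensation.

## 1 Introduction

Many random partitions give each block a weight that depends only on its size. Let $M_{jn}$ count the blocks of size $j$ in a random partition of $\{1,\dots,n\}$. Write $\mathbf M_n=(M_{1n},\dots,M_{nn})$ for the frequency spectrum and $K_n=\sum_jM_{jn}$ for the number of blocks. The partition is of *Gibbs type* if

$$
\mathrm P(\mathbf M_n=\mathbf m,\ K_n=k)=C_{nk}\prod_{j=1}^n\frac{q_j^{m_j}}{m_j!}\qquad\text{when }\sum_jm_j=k,\quad\sum_jjm_j=n. \tag{1.1}
$$

Throughout, the $C_{nk}$ are positive, and the weights $q=(q_j)_{j\ge1}$ are positive and do not depend on $n$.

Maller and Shemehsavar [9] propose to study the spectrum under (1.1) alone, through sums such as $\sum_jf(j/n)M_{jn}$. They outline a general method and carry it out for the Pitman–Yor weights

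$$
q_j=\frac{\alpha\,\Gamma(j-\alpha)}{j!\,\Gamma(1-\alpha)},\qquad0<\alpha<1. \tag{1.2}
$$

Their Theorem 3.1 yields the limit law of these sums given $K_n=\lfloor xn^\alpha\rfloor$. We ask which other weights obey such a theorem, and which other limits can occur.

Let $\mathbf R_n=(R_{1n},R_{2n},\dots)$ list the block sizes in decreasing order, divided by $n$ and followed by zeros. This sequence lies in Kingman's simplex

$$
\nabla=\Big\{\mathbf s:\ s_1\ge s_2\ge\dots\ge0,\ \sum_is_i\le1\Big\},
$$

which is compact in the product topology. The sequence $\mathbf R_n$ converges in distribution exactly when $\sum_jf(j/n)M_{jn}=\sum_if(R_{in})$ does so for every continuous $f$ vanishing near $0$. We call two laws on $\nabla$ *trivial*: the point masses at $(0,0,\dots)$ (pure dust) and at $(1,0,\dots)$ (a single block).

The answers depend on how closely the number of blocks follows $xn^\alpha$. The dividing scale is

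$$
h(n)=\sqrt{n^\alpha\log n}.
$$

Section 2 shows that below this scale the Pitman–Yor model already exhibits every nontrivial limit. Section 3 gives an example showing that above this scale every limit is possible. The proofs are in Section 4, and the lemmas they use are proved in the Appendix.

## 2 Gibbs-Type Partitions

Write $\mathrm P_{n,k}$ for the law (1.1) conditioned on $K_n=k$. Under it the block sizes, listed in uniformly random order, form a composition $(j_1,\dots,j_k)$ of $n$ with probability proportional to $q_{j_1}\cdots q_{j_k}$.

This law is unchanged if $q_j$ is replaced by $ab^jq_j$ with $a,b>0$. We call such weights *equivalent* to $q$. If $X_1,X_2,\dots$ are i.i.d. with a distribution equivalent to $q$, the composition has the law of $(X_1,\dots,X_k)$ given $X_1+\dots+X_k=n$. This is Kolchin's representation; see [11, Chapter 1].

Consider a Poisson process on $(0,\infty)$ with intensity $\nu$. Suppose the sum of its points has a density $f_\nu$, continuous on $\mathbb R$, with $f_\nu(1)>0$. The Poisson–Kingman law $\Pi_\nu$ is the law of the ranked points given that their sum is $1$ [10]. It is determined by

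$$
\mathrm E\sum_{i_1,\dots,i_r\text{ distinct}}\varphi(s_{i_1},\dots,s_{i_r})
=\int\varphi(y_1,\dots,y_r)\,\frac{f_\nu(1-y_1-\dots-y_r)}{f_\nu(1)}\prod_{l=1}^r\nu(\mathrm dy_l), \tag{2.1}
$$

for $r\ge1$ and continuous $\varphi$ with compact support in $(0,\infty)^r$. When $\nu(z,\infty)=tz^{-\alpha}$ we write $\Pi_{\alpha,t}$.

**Theorem 2.1.** *Let $0<\alpha<1$ and $x>0$, let $q$ be any positive weight sequence, and let $k_n$ be integers with*

$$
k_n=xn^\alpha+o(h(n)). \tag{2.2}
$$

*Consider $\mathbf R_n$ under $\mathrm P_{n,k_n}$.*

*(a) No subsequence of $(\mathbf R_n)$ has a trivial limit law if and only if $q$ is equivalent to a probability distribution whose tail $\bar F$ satisfies*

$$
0<\liminf_{n\to\infty}n^\alpha\bar F(n)\le\limsup_{n\to\infty}n^\alpha\bar F(n)<\infty. \tag{2.3}
$$

*(b) The sequence $(\mathbf R_n)$ has a nontrivial limit law if and only if $q$ is equivalent to a probability distribution with $n^\alpha\bar F(n)\to c$ for some $c\in(0,\infty)$. The limit is then $\Pi_{\alpha,cx}$.*

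The weights (1.2) have $c=1/\Gamma(1-\alpha)$. So every nontrivial limit under (2.2) is one of the conditional limits in [9], with a different value of $x$.

The content of the theorem lies in the "only if" statements, which start from no assumption on the growth or regularity of $q$. The "if" statements need only $k_n\sim xn^\alpha$. They follow by the classical local limit method of Gnedenko [4], applied to conditioned sums as in Liggett [8].

## 3 A Universal Weight Sequence

One might expect $k_n\sim xn^\alpha$ to suffice for the whole of Theorem 2.1. The next result shows that the conclusion fails completely once the error in (2.2) may be of larger order than $h(n)$.

**Theorem 3.1.** *Let $0<\alpha<1$ and $w_n/h(n)\to\infty$. There are a probability distribution $q$, with all $q_j>0$ and finite variance, and numbers $\varepsilon_n\to0$, with the following property. For every $x>0$, every $n\ge n_0(x)$ and every $\mathbf s\in\nabla$, there is an integer $k$ such that*

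$$
|k-xn^\alpha|\le w_n\qquad\text{and}\qquad
\mathrm P_{n,k}\Big(\sup_i|R_{in}-s_i|>\varepsilon_n\Big)\le\frac1n .
$$

The weights depend on neither $x$ nor $\mathbf s$, and the conclusion holds for all large $n$. By adjusting the number of blocks by at most $w_n$, we can obtain the limit $(\frac12,\frac12,0,\dots)$, or $(\frac12,\frac14,\frac18,\dots)$, or any other. Randomising the choice gives the following.

**Corollary 3.1.** *For each $0<\alpha<1$ there is one positive weight sequence $q$ with this property. For every probability law $Q$ on $(0,\infty)\times\nabla$, the constants $C_{nk}>0$ in (1.1) can be chosen so that $(K_n/n^\alpha,\mathbf R_n)$ converges in distribution to $Q$.*

Thus (1.1) alone places no restriction on the limit of the large blocks. This remains true if $K_n/n^\alpha$ is required to have the same limit as in the Pitman–Yor model.

Theorem 2.1 may be compared with the characterisation of Gnedin and Pitman [5]. They show that exact consistency of the laws (1.1) under restriction forces the weights into a one-parameter family containing (1.2). Theorem 2.1 assumes no consistency and uses just one conditional law for each $n$. The limit theorems of Stufler [14], Baeriswyl and Stufler [1], and Kortchemski and Marzouk [7] go in the other direction, from regularity of the weights to the limit.

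The closest precedent we know for Theorem 3.1 is in Janson's survey [6]. It gives lacunary weights for which, along subsequences and with $k$ proportional to $n$, the excess mass does not go into a single block. Theorem 3.1 prescribes the entire ranked sequence for every large $n$, and does so at the smallest possible order of perturbation.

**Remarks.** (i) The scale $h(n)$ is of order $\sqrt{k\log k}$. For random walks with finite variance and power tails, this is the familiar scale at which a Gaussian deviation becomes as unlikely as one big jump [2].

(ii) The two theorems do not decide what happens when the permitted error is a fixed positive multiple of $h(n)$.

(iii) Section 4.3 applies a small positive tilt to a truncated distribution in order to contradict the absence of exponential moments. This idea comes from the study of convolution tails; see Rudin [12] and Foss and Korshunov [3]. The growth argument in Lemma 4.3 is of Borel's type, and Lemma 4.6 adapts the greedy construction of Sidon sets.

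## 4 Proofs

For i.i.d. positive integer variables $X_i$, put $S_k=X_1+\dots+X_k$ and $X_k^*=\max_{i\le k}X_i$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on fixed data such as $\alpha$, $x$, $q$ and the number $\varepsilon$ below.

**Proof of Theorem 2.1.** In Sections 4.1–4.4 we assume that no subsequence has a trivial limit, and we prove (2.3). Section 4.5 proves the rest.

The assumption provides $\varepsilon\in(0,\frac12)$ such that, for all large $n$,

$$
\mathrm P_{n,k_n}(R_{1n}>\varepsilon)\ge\varepsilon,\qquad
\mathrm P_{n,k_n}(R_{1n}\le1-\varepsilon)\ge\varepsilon. \tag{4.1}
$$

Put

$$
\rho=(1-\varepsilon)^{-1/2},\qquad\kappa(y)=\lfloor xy^\alpha\rfloor,\qquad
\omega(N)=\max_{n\le2N}|k_n-\kappa(n)|=o(h(N)).
$$

### 4.1 Summing along the curve

No local limit theorem is available for arbitrary weights, so we sum over $n$. Call the time $k\ge1$ a *visit* if $k=\kappa(S_k)$. Then $\sum_{n\in I}\mathrm P(S_{\kappa(n)}=n)$ is the expected number of visits with $S_k\in I$.

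Lower bounds for such sums come from the fact that $k-\kappa(S_k)$ increases by at most $1$ at each step, so it cannot jump over $0$ from below. Upper bounds come from the next lemma.

**Lemma 4.1.** *Suppose $\alpha xN^{\alpha-1}\mathrm EX_1\le\gamma<1$. On the event that $k$ is a visit with $S_k\ge N$, the expected number of visits from time $k$ onwards, given $X_1,\dots,X_k$, is bounded by a constant depending only on $\gamma$.*

The following lemma lets us pass between $\kappa(n)$ and $k_n$. It is here that the exact form of (2.2) matters.

**Lemma 4.2.** *Fix $c_0>0$. There is a function $1\le D(N)=N^{o(1)}$ such that the following holds for large $N$. Let the step distribution $p$ have $p_1,p_2\ge c_0$, and let $k,k'\ge c_0N^\alpha$ with $|k-k'|\le\omega(N)$. Let $A$ be $[1,y]$ or $(y,\infty)$, where $2\le y\le\infty$. Then for every integer $n$,*

$$
\mathrm P(S_k=n,\ X_k^*\in A)\le D(N)\,\mathrm P(S_{k'}=n,\ X_{k'}^*\in A)+N^{-1-\alpha/4}. \tag{4.2}
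$$

### 4.2 An upper bound for the weights

Suppose $\sum_jq_jz^j$ has a positive radius of convergence $e^{s^*}$, as Lemma 4.3 will confirm. For $s<s^*$ let $L(s)=\log\sum_jq_je^{sj}$. Let $\mathrm P^s$ refer to steps with distribution $q_je^{sj-L(s)}$. They have mean $m=m(s)=L'(s)$ and variance $m'$. Define

$$
N=N(s)=(xm)^{1/(1-\alpha)},\qquad K=xN^\alpha=\frac Nm,\qquad v=\frac{Km'}{N^2}=\frac{m'}{Km^2}.
$$

Fix $\delta\in(0,\frac14)$ with $\alpha(1-2\delta)^{\alpha-1}<1$, and put $I_N=[(1-2\delta)N,(1+2\delta)N]$. For large $N$ and integers $0\le u\le2K^{3/4}$,

$$
\sum_{n\in I_N}\mathrm P^s(S_{\kappa(n)-u}=n)\ge1-Cv. \tag{4.3}
$$

To see this, choose $\delta'\in(0,\delta)$ with $(1-\delta-\delta')^\alpha>1-\delta$ and $(1+\delta+\delta')^\alpha<1+\delta$. Let $k_\pm=\lfloor(1\pm\delta)K\rfloor$. By Chebyshev's inequality, with probability at least $1-Cv$ both ratios $S_{k_\pm}/N$ are within $\delta'$ of $1\pm\delta$. On that event $k+u-\kappa(S_k)$ is negative at $k_-$ and positive at $k_+$. It therefore vanishes at some time in between, and at that time $S_k\in I_N$.

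**Lemma 4.3.** *Under (4.1), $q$ is equivalent to a probability distribution whose generating function has radius of convergence $1$.*

From now on we take $q$ to be this distribution, so $s^*=0$. Put

$$
\mu(y)=\sum_{j\le y}jq_j,\qquad\Theta(y)=y^{\alpha-1}\mu(y).
$$

We show that $\Theta(y)\le y^{o(1)}$. This is clear if $q$ has finite mean, so suppose $N(s)\to\infty$ as $s\uparrow0$.

For $n\in I_N$ apply (4.2), then the first inequality in (4.1), then (4.2) again. With $D=D(N)$ this gives

$$
\mathrm P^s(S_{\kappa(n)}=n)\le CD^2\,\mathrm P^s(S_{\kappa(n)}=n,\ X^*_{\kappa(n)}>\varepsilon n)+CDN^{-1-\alpha/4}.
$$

By our choice of $\delta$, Lemma 4.1 applies with $(1-2\delta)N$ in place of $N$. Exchangeability, that lemma and Chebyshev's inequality give, in turn,

$$
\begin{aligned}
\sum_{n\in I_N}\mathrm P^s(S_{\kappa(n)}=n,\ X^*_{\kappa(n)}>\varepsilon n)
&\le2K\sum_{n\in I_N}\mathrm P^s(S_{\kappa(n)}=n,\ X_1>\varepsilon N/2)\\
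&\le CK\,\mathrm P^s(X_1>\varepsilon N/2)\le Cv.
\end{aligned}
$$

Together with (4.3), this yields $1-Cv\le CD^2v+o(1)$, so $v\ge cD^{-2}$. Since $N'=Nm'/((1-\alpha)m)=vN^2/(1-\alpha)$, we obtain

$$
N'(s)\ge c\,N(s)^2/D(N(s))^2\qquad\text{for } s \text{ near } 0. \tag{4.4}
$$

Hence $N'\ge cN^{2-\eta}$ for each fixed $\eta\in(0,1)$. Integration over $(s,0)$ gives $N(s)^{-(1-\eta)}\ge c|s|$. Thus

$$
N(s)\le|s|^{-1-o(1)}. \tag{4.5}
$$

Finally, since $L\le0$,

$$
\mu(y)\le e\,m(-1/y)=\frac ex\,N(-1/y)^{1-\alpha}, \tag{4.6}
$$

and $\Theta(y)\le y^{o(1)}$ follows.

### 4.3 A lower bound for the weights

In this subsection $N$ is a free real parameter. For $\lambda\ge0$ put

$$
\tilde q_j=q_je^{\lambda j},\qquad W_\lambda(N)=\sum_{j\le N}\tilde q_j,\qquad
\Theta_\lambda(N)=N^{\alpha-1}\sum_{j\le N}j\tilde q_j.
$$

We claim that there are positive constants $N_1,\theta_0,C_1$, independent of $\lambda$, such that

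$$
\Theta_\lambda(\rho N)\le\rho^{\alpha-1}\Theta_\lambda(N)+C_1D(N)^2\big(\Theta_\lambda(N)^2+N^{-\alpha/4}\big) \tag{4.7}
$$

whenever $N\ge N_1$, $W_\lambda(N)\le3$ and $\Theta_\lambda(N)\le\theta_0$.

Write $W=W_\lambda(N)$ and $\theta=\Theta_\lambda(N)$. Let the steps have distribution $p_j=\tilde q_j/W$, $j\le N$. Then $p_1\ge q_1/3$, $p_2\ge q_2/3$ and $\mathrm EX_1\le\theta N^{1-\alpha}/q_1$. So Lemma 4.2 applies, and so does Lemma 4.1 with $\gamma=\frac12$ if $\theta_0$ is small. With $K_1=\kappa(\rho^2N)$, Markov's inequality gives

$$
\mathrm P(S_{K_1}\ge zN)\le C\theta/z,\qquad z>0. \tag{4.8}
$$

Let $I'=(N,\rho^2N]$ and

$$
B(n,k)=\mathrm P(S_k=n,\ X_k^*\le(1-\varepsilon)n).
$$

For $n\in I'$, give each composition of $n$ into $k_n$ parts the weight $\prod_i(\tilde q_{j_i}/W)$. Since $(1-\varepsilon)n\le N$, the second inequality in (4.1) says that $B(n,k_n)$ is at least $\varepsilon$ times the total weight. The total includes the compositions with one part in $(N,\rho N]$ and all other parts at most $N$. Therefore

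$$
\varepsilon k_n\sum_{N<j\le\rho N}\frac{\tilde q_j}W\,\mathrm P(S_{k_n-1}=n-j)\le B(n,k_n). \tag{4.9}
$$

We sum each side over $n\in I'$.

*The left side.* Fix $j\in(N,\rho N]$. The sequence $k-\kappa(j+S_{k-1})$ is negative at $k=1$. If $S_{K_1}\le(\rho^2-\rho)N$, it is nonnegative at $k=K_1$, so it vanishes at some time with $j+S_{k-1}\in I'$. By (4.8) this has probability at least $\frac12$ when $\theta_0$ is small. So $\sum_{n\in I'}\mathrm P(S_{\kappa(n)-1}=n-j)\ge\frac12$, and (4.2) gives

$$
\sum_{n\in I'}\mathrm P(S_{k_n-1}=n-j)\ge\frac1{4D(N)}.
$$

*The right side.* The sum $\sum_{n\in I'}B(n,\kappa(n))$ is the expected number of visits $k$ with $S_k\in I'$ and $X_k^*\le(1-\varepsilon)S_k$. Let $\sigma$ be the first time at which $S_\sigma\ge\varepsilon N/2$. At any such visit $k$ we have $\sigma\le k\le K_1$ and

$$
S_k-S_\sigma\ge S_k-X_k^*-\varepsilon N/2\ge\varepsilon N/2.
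$$

By the strong Markov property and (4.8), such a visit exists with probability at most $\mathrm P(S_{K_1}\ge\varepsilon N/2)^2\le C\theta^2$. Apply Lemma 4.1 at the first one, and then (4.2), to get

$$
\sum_{n\in I'}B(n,k_n)\le CD(N)\theta^2+CN^{-\alpha/4}.
$$

Now (4.9) yields $N^\alpha\sum_{N<j\le\rho N}\tilde q_j\le CD(N)^2(\theta^2+N^{-\alpha/4})$, which implies (4.7).

Fix $0<\eta<\min(\alpha/4,1-\alpha)$, and suppose $\Theta(N_0)<N_0^{-\eta}$ for arbitrarily large $N_0$. Take such an $N_0$ large, and then $\lambda>0$ so small that $\Theta_\lambda(N_0)\le N_0^{-\eta}$ and $W_\lambda(N_0)\le2$. By induction along $N=\rho^iN_0$,

$$
\Theta_\lambda(N)\le N^{-\eta}\qquad\text{and}\qquad W_\lambda(N)\le3.
$$

Indeed, (4.7) bounds $\Theta_\lambda(\rho N)$ by $(\rho^{\alpha-1}+o(1))N^{-\eta}\le(\rho N)^{-\eta}$, uniformly in $\lambda$. Also

$$
W_\lambda(\rho N)-W_\lambda(N)\le\rho N^{-\alpha}\Theta_\lambda(\rho N)\le\rho N^{-\alpha},
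$$

and these increments sum to less than $1$ when $N_0$ is large.

It follows that $\sum_jq_je^{\lambda j}\le3$, contrary to Lemma 4.3. As $\eta$ can be arbitrarily small, this and Section 4.2 prove

$$
\mu(y)=y^{1-\alpha+o(1)}. \tag{4.10}
$$

### 4.4 Removing the factor $D(N)$

The estimate (4.10) makes the distribution of $S_k$ smooth enough to improve Lemma 4.2.

**Lemma 4.4.** *Assume (4.10) and put $N_*=N^{1-\alpha/10}$. In Lemma 4.2, suppose also that $p_j\le2q_j$ for all $j$, that $p_j\ge q_j/2$ for $j\le N_*$, and that $y\ge N_*$. Then (4.2) holds for large $N$ with $D(N)=1$.*

These conditions hold in Section 4.3 when $\lambda=0$. They also hold in Section 4.2: there $L(s)\to0$, while (4.5), (4.6) and (4.10) give $N(s)=|s|^{-1+o(1)}$, so that $|s|N_*\to0$. We may therefore repeat both arguments with $D=1$.

Integrating (4.4) now gives $N(s)\le C/|s|$. By (4.6), $\Theta$ is bounded.

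Suppose $\liminf\Theta=0$. With $\eta$ as above, choose $b\in(0,\theta_0]$ such that $\rho^{\alpha-1}+2C_1b\le\rho^{-\eta}$. Choose a large $N_0$ with $\Theta(N_0)\le b$ and $N_0^{-\alpha/4}\le b^2$. Then (4.7), with $\lambda=0$ and $D=1$, gives $\Theta(\rho^iN_0)\le b\rho^{-\eta i}$ by induction. This contradicts (4.10).

Hence $\mu(y)\asymp y^{1-\alpha}$. For any $a>1$,

$$
\frac{\mu(ay)-\mu(y)}{ay}\le\bar F(y)\le\sum_{i\ge0}\frac{\mu(2^{i+1}y)}{2^iy}. \tag{4.11}
$$

Taking $a$ large gives (2.3).

### 4.5 Identifying the limit

Now let $q$ be any positive probability distribution satisfying (2.3). Put

$$
\nu_y=xy^\alpha\sum_jq_j\delta_{j/y}.
$$

These measures are vaguely relatively compact on $(0,\infty)$ as $y\to\infty$. Let $\mathcal L$ be their set of limit points. Each $\nu\in\mathcal L$ is a limit along integer values of $y$, and satisfies

$$
cz^{-\alpha}\le\nu(z,\infty)\le Cz^{-\alpha},\qquad z>0. \tag{4.12}
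$$

Also $\mathcal L$ is closed under the scalings $\nu\mapsto\nu^{(b)}$, where $\nu^{(b)}(A)=b^\alpha\nu(bA)$ and $b>0$.

**Lemma 4.5.** *For $\nu\in\mathcal L$ the density $f_\nu$ exists, is smooth, and is positive on $(0,\infty)$. If $k_n\sim xn^\alpha$ and $\nu_n\to\nu$ along a subsequence, then the law of $\mathbf R_n$ under $\mathrm P_{n,k_n}$ tends to $\Pi_\nu$ along that subsequence.*

By (2.1) with $r=1$, each such $\Pi_\nu$ has coordinates in $(0,1)$ with positive probability, so it is nontrivial. This completes (a). If $n^\alpha\bar F(n)\to c$, then $\mathcal L$ consists of the single measure with tail $cxz^{-\alpha}$. This proves the "if" part of (b).

Conversely, suppose $\mathbf R_n$ has a nontrivial limit law. By (a) we may assume (2.3), and then $\Pi_\nu=\Pi_{\nu'}$ for all $\nu,\nu'\in\mathcal L$. For such a pair define

$$
g(y)=\frac{f_\nu(1-y)\,f_{\nu'}(1)}{f_\nu(1)\,f_{\nu'}(1-y)},\qquad0\le y<1.
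$$

This function is smooth and positive, with $g(0)=1$.

The case $r=1$ of (2.1) gives $\nu'=g\nu$ on $(0,1)$. The general case, with the continuity of $g$, then gives

$$
g(y_1+\dots+y_r)=g(y_1)\cdots g(y_r)
$$

for points $y_l$ in the support of $\nu$ with sum less than $1$. By (4.12) this support accumulates at $0$. For $z\in(0,1)$, take every $y_l=y$ and $r=\lfloor z/y\rfloor$, and let $y\downarrow0$ through the support. We get $g(z)=e^{g'(0)z}$. So any two members of $\mathcal L$ differ on $(0,1)$ by a factor of the form $e^{\lambda z}$.

Apply this to $\nu^{(a)}$ and $\nu^{(ab)}$. It shows that $\nu^{(b)}(\mathrm dz)=e^{\lambda z}\nu(\mathrm dz)$ on $(0,a)$, for some $\lambda$. Since $\nu$ charges every interval $(0,a)$, the number $\lambda$ does not depend on $a$, and the identity holds on $(0,\infty)$. Both measures satisfy (4.12), so $\lambda=0$.

Thus $\nu^{(b)}=\nu$ for all $b$, which means that $\nu(z,\infty)=tz^{-\alpha}$ for some $t>0$. Two such measures differ by a factor $e^{\lambda z}$ on $(0,1)$ only if they are equal. Hence $\mathcal L$ has one element. As (2.3) prevents mass from escaping to infinity, $xy^\alpha\bar F(y)=\nu_y(1,\infty)\to t$. This completes the proof of Theorem 2.1. $\square$

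**Proof of Theorem 3.1.** We attach small offsets, called *tags*, to a grid of possible block sizes. The choice of $k$ records the sum of the tags of the blocks we want. Any other configuration must make up that sum by a large Gaussian deviation, by many big steps, or by steps with complicated binary expansions. The weights make all three expensive.

### 4.6 The weights

For $j\in\mathbb Z$ define

$$
\|j\|=\min\Big\{\sum_l(i_l+1):\ j=\sum_l\pm2^{i_l},\ i_l\in\{0,1,\dots\}\Big\},\qquad\|0\|=0.
$$

We call $\sum_l(i_l+1)$ the *cost* of a representation. The function $\|\cdot\|$ is symmetric and subadditive.

Put $h_i=h(2^i)$. Choose nondecreasing integers $d_i\to\infty$, defined for $i\ge i_0$, and put $\Omega_i=2^{2^{d_i}}$. We take $d_{i_0}$ large, then $i_0$ large, and let $d_i$ grow so slowly that

$$
d_{2i}\le d_i+1,\qquad\Omega_i\le i,\qquad\Omega_i^2\le\inf_{n\ge2^i}\frac{w_n}{h(n)}. \tag{4.13}
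$$

A *base point of level* $i\ge i_0$ is a multiple of $2^{i-d_i}$ in $[2^i,2^{i+1})$. There are $2^{d_i}$ of them, and each satisfies

$$
\|b\|\le(d_i+1)(i+1). \tag{4.14}
$$

**Lemma 4.6.** *If $d_{i_0}$ is large enough, each base point $b$, of level $i$ say, can be given an integer tag $0<\zeta(b)\le\Omega_ih_i$ such that*

$$
|u\,\zeta(b)-z|>d_i^6h_i
$$

*for every integer $1\le u\le d_i^6$ and every sum $z$ of at most $d_i^6$ terms of the following forms: $\pm\zeta(b')$ with $b'<b$, or $\pm2^l$ with $1\le2^l\le\Omega_i^4h_i$. Repeated terms and the empty sum are allowed.*

For large $i_0$ each tag is smaller than the gap to the next base point, so the integers $b+\zeta(b)$ are distinct. Put $\zeta_j=\zeta(b)$ if $j=b+\zeta(b)$, and $\zeta_j=0$ for all other $j$. Define

$$
q_j=c_q\,j^{-14}\exp\big(-\|j-\zeta_j\|\big),\qquad j\ge1, \tag{4.15}
$$

where $c_q$ makes the sum equal to $1$. Let the steps $X_i$ have this distribution, and let $m$ be their mean.

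### 4.7 The choice of $k$

Fix $x>0$. All estimates below hold for large $n$, uniformly in $\mathbf s\in\nabla$. Let $d$ and $\Omega$ be the values of $d_i$ and $\Omega_i$ at $i=\lfloor\log_2n\rfloor$, and write $h=h(n)$. Let $T=2^t$ be the power of two with

$$
\Omega^{3/2}h\le T<2\Omega^{3/2}h.
$$

Every base point $b\le n$ has $\zeta(b)\le\Omega h<T$. By (4.13), a base point $b\in[n/(4d),n]$ of level $i$ also satisfies

$$
T\mid b,\qquad d_i\ge d-1,\qquad h_i\ge h/d,\qquad\Omega_i^4h_i\ge\Omega^2h/d\ge T. \tag{4.16}
$$

Given $\mathbf s$, list the nonzero integers $\lfloor(d-1)s_l\rfloor$, and append ones until the total is $d-1$. Call the result $u_1,\dots,u_p$, so that $p<d$. With $u_l=0$ for $l>p$, we have $|u_l/d-s_l|\le2/d$ for all $l$.

For $l\le p$, let $b_l$ be the largest base point not exceeding $nu_l/d$, and put $a_l=b_l+\zeta(b_l)$. Then

$$
b_l\ge(1-2^{1-d})\frac{nu_l}d\ge\frac n{2d},\qquad\frac nd\le n-\sum_lb_l\le\frac{2n}d.
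$$

Let $N_0$ be the largest multiple of $T$ not exceeding $n-mxn^\alpha$, and set

$$
N=N_0+\sum_{l=1}^p\zeta(b_l),\qquad k=\Big\lfloor\frac{n-N}m\Big\rfloor. \tag{4.17}
$$

The tags here sum to at most $d\Omega h\le T$. Hence $|k-xn^\alpha|\le T+1\le\Omega^2h\le w_n$. Also $k\sim xn^\alpha$, because $T=o(n^\alpha)$.

Let $G$ be the event that $a_1,\dots,a_p$ all occur, counted with multiplicity, among $X_1,\dots,X_k$. On $G\cap\{S_k=n\}$ the remaining steps sum to at most $2n/d$. Also $|a_l/n-s_l|\le3/d$ for $l\le p$. Ranking does not increase the supremum distance to $\mathbf s$, so on this event $\sup_i|R_{in}-s_i|\le3/d$. We take $\varepsilon_n=3/d$. It remains to prove that $\mathrm P(G^c\mid S_k=n)\le1/n$.

First we bound $\mathrm P(S_k=n)$ from below. The integer $a_0=N_0-\sum_lb_l$ is a multiple of $T$ in $[n/(2d),2n/d]$. By (4.16) it is not of the form $b+\zeta(b)$, so $\zeta_{a_0}=0$. Moreover

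$$
\|a_0\|\le\|N_0\|+\sum_l\|b_l\|,\qquad a_0+a_1+\dots+a_p=N.
$$

The integer $n-N$ is within $O(d)=o(\sqrt k)$ of $\mathrm ES_{k-p-1}$. The local central limit theorem for steps of span one and finite variance [4] gives $\mathrm P(S_{k-p-1}=n-N)\ge c/\sqrt k$. Using (4.14) and (4.15), we conclude that

$$
\mathrm P(S_k=n)\ge q_{a_0}\cdots q_{a_p}\,\mathrm P(S_{k-p-1}=n-N)\ge e^{-\|N_0\|}\,n^{-Cd^2}. \tag{4.18}
$$

### 4.8 The competing configurations

Call a step *long* if it exceeds $k^{1/4}$. Let $\mathbf j=(j_1,\dots,j_r)$ be a possible ordered list of the long steps, with $0\le r\le k$ and sum at most $n$. Call it *bad* if it does not contain $a_1,\dots,a_p$ with multiplicity. Put

$$
y=N-\sum_{l=1}^rj_l,\qquad z=\sum_{l=1}^p\zeta(b_l)-\sum_{l=1}^r\zeta_{j_l}-y,\qquad g=r+\frac{|y|}h .
$$

Let $\pi(\mathbf j)$ be the probability that none of $k-r$ given steps is long and that they sum to $n-N+y$. Define

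$$
\mathcal E(\mathbf j)=r\log k-\log\pi(\mathbf j)+\|N_0+z\|-\|N_0\|.
$$

There are at most $k^r$ choices for the positions of the long steps. Since $\sum_l(j_l-\zeta_{j_l})=N_0+z$, subadditivity gives

$$
\mathrm P(S_k=n,\ G^c)\le e^{-\|N_0\|}\sum_{\mathbf j\text{ bad}}e^{-\mathcal E(\mathbf j)}\prod_{l=1}^r\big(k^2c_qj_l^{-14}\big). \tag{4.19}
$$

We have $\sum_{j>k^{1/4}}k^2c_qj^{-14}\le\frac12$, so the products in (4.19) sum to at most $2$. We shall show that

$$
\mathcal E(\mathbf j)\ge d^3\log n\qquad\text{for every bad }\mathbf j. \tag{4.20}
$$

Then (4.18) and (4.19) give $\mathrm P(G^c\mid S_k=n)\le2n^{Cd^2-d^3}\le1/n$, as required.

*The Gaussian cost.* Let $Y_i=X_i\mathbf 1\{X_i\le k^{1/4}\}$. Then $\mathrm EY_1=m-O(k^{-3})$, so $(k-r)\mathrm EY_1=n-N+O(r+1)$. Put $\vartheta=(\log n)/h$. Since $\vartheta k^{1/4}\to0$ and the variance of $Y_1$ is bounded, $\mathrm Ee^{\pm\vartheta(Y_1-\mathrm EY_1)}\le e^{C\vartheta^2}$. Also $k\vartheta^2\le C\log n$. Chernoff's bound therefore gives

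$$
-\log\pi(\mathbf j)\ge\vartheta|y|-C\vartheta(r+1)-C\log n,
$$

and hence

$$
r\log k-\log\pi(\mathbf j)\ge\Big(\frac{\alpha g}2-C\Big)\log n. \tag{4.21}
$$

*The binary cost.* Among the minimum-cost representations of $N_0+z$, take one with the fewest terms. No exponent is repeated in it, because two terms with the same exponent can be cancelled or merged without raising the cost.

Let $H$ be the sum of its terms with exponent at least $t$, and let $H'$ be the sum of the others. Then $|H'|<T$, and $H=N_0+\sigma T$ for an integer $\sigma$. Thus $z=H'+\sigma T$. Since $|z|\le(d+g)\Omega h$,

$$
|\sigma|<1+(d+g)\,\Omega^{-1/2}. \tag{4.22}
$$

The terms in $H$ cost at least $\|N_0\|-|\sigma|(t+1)$, and $t+1\le2\log n$. Let $r'$ be the number of terms in $H'$ of modulus greater than $h$. Each of these costs at least $(\alpha/2)\log n$. Combining these facts with (4.21) and (4.22), and using $\Omega\to\infty$, we get

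$$
\mathcal E(\mathbf j)\ge\Big(\frac{\alpha(g+r')}4-C\Big)\log n.
$$

*The tags.* Suppose (4.20) fails for a bad list $\mathbf j$. Then $g+r'\le d^4$, and (4.22) gives $|\sigma|\le1$. The terms of $H'$ of modulus at most $h$ have distinct exponents, so their sum has modulus less than $2h$. From $z=H'+\sigma T$ we obtain

$$
\Big|\sum_{l=1}^p\zeta(b_l)-\sum_{l=1}^r\zeta_{j_l}-z'\Big|\le|y|+2h\le(d^4+2)h, \tag{4.23}
$$

where $z'$ is a sum of at most $d^4+1$ signed powers of two, each of modulus at most $T$.

Let $b$ be the largest base point for which $b+\zeta(b)$ has different multiplicities in $\mathbf j$ and in $(a_1,\dots,a_p)$. Because $\mathbf j$ is bad, $b$ exists and lies in $[n/(2d),n]$. Let $i$ be its level. The tags of all larger base points cancel in (4.23), which becomes

$$
|u\,\zeta(b)-z''|\le(d^4+2)h\le(d-1)^6h/d\le d_i^6h_i .
$$

Here $1\le u\le d^4$, and $z''$ has at most $d+2d^4+1\le d_i^6$ terms. By (4.16), all these terms have the forms permitted in Lemma 4.6. This contradicts that lemma, and proves (4.20) and Theorem 3.1. $\square$

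**Proof of Corollary 3.1.** Take $q$ from Theorem 3.1 with $w_n=n^{3\alpha/4}$. Draw $(x,\mathbf s)$ from $Q$. Let $K_n'$ be the integer $k$ in (4.17) when it is defined and lies in $\{1,\dots,n\}$, and let $K_n'=1$ otherwise. This is a measurable function of $(x,\mathbf s)$.

Independently, let $K_n$ equal $K_n'$ with probability $1-1/n$, and be uniform on $\{1,\dots,n\}$ otherwise. Given all these choices, draw the partition from $\mathrm P_{n,K_n}$. Its law is (1.1) with

$$
C_{nk}=\frac{k!\,\mathrm P(K_n=k)}{\mathrm P(S_k=n)}>0.
$$

Given $(x,\mathbf s)$, Theorem 3.1 shows that $(K_n/n^\alpha,\mathbf R_n)\to(x,\mathbf s)$ in probability. Bounded convergence finishes the proof. $\square$

## 5 Appendix: Proofs of Lemmas

**Proof of Lemma 4.1.** Write $m=\mathrm EX_1$, and choose an integer $r_0$ with $1-1/r_0\ge\sqrt\gamma$. If $k$ and $k+r$ are visits and $S_k\ge N$, then

$$
r-1<x(S_{k+r}^\alpha-S_k^\alpha)\le\frac\gamma m\,(S_{k+r}-S_k).
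$$

For $r\ge r_0$ this forces $(S_{k+r}-S_k)/r\ge m/\sqrt\gamma$. The maximal inequality for the reverse martingale $S_r/r$ gives

$$
\mathrm P\Big(\sup_{r\ge1}S_r/r\ge m/\sqrt\gamma\Big)\le\sqrt\gamma.
$$

So after each such visit, the conditional probability of another visit at least $r_0$ steps later is at most $\sqrt\gamma$. By the strong Markov property, the expected number of visits is at most $r_0/(1-\sqrt\gamma)$. $\square$

**Proof of Lemma 4.2.** Let $m_j$ count the steps equal to $j$ among the first $k$. By Hoeffding's inequality, outside an event of probability at most $4N^{-4}$,

$$
|m_j-kp_j|\le\sqrt{2k\log N},\qquad j=1,2.
$$

Put $a=k'-k$. In each count vector satisfying these bounds, replace $(m_1,m_2)$ by $(m_1+2a,m_2-a)$. The new counts are positive for large $N$. The map is injective, changes the number of steps to $k'$, and preserves their sum. It also preserves the condition on the maximum, since that involves only steps of size at least $3$.

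The ratio of the new multinomial probability to the old one is

$$
\frac{k'!}{k!}\cdot\frac{m_1!}{(m_1+2a)!}\cdot\frac{m_2!}{(m_2-a)!}\cdot p_1^{2a}p_2^{-a}.
$$

The three factorial ratios contain $4|a|$ factors in all. These equal $k$, $kp_1$ and $kp_2$ respectively, up to a relative error $O(\sqrt{N^{-\alpha}\log N})$. The main terms cancel, because $k^a(kp_1)^{-2a}(kp_2)^ap_1^{2a}p_2^{-a}=1$. So the logarithm of the ratio is uniformly

$$
O\big(\omega(N)\sqrt{N^{-\alpha}\log N}\big)=o(\log N).
$$

Summing over count vectors gives (4.2). $\square$

**Proof of Lemma 4.3.** We use the following fact twice. If $a_i\uparrow\infty$, then $a_{i+1}\ge(1+i^{-2})a_i$ for infinitely many $i$, because $\prod_i(1+i^{-2})<\infty$.

*The radius of convergence is positive.* Otherwise $\ell(y)=\max_{j\le y}j^{-1}\log q_j$ tends to infinity. Then for infinitely many $i$, with $N=\rho^i$ and $\ell=\ell(N)\ge1$, there is an integer $a\in(N,\rho N]$ such that $\log q_a\ge(1+i^{-2})\ell a$.

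Put $n=a+\lfloor\frac32xa^\alpha\rfloor$. Since $k_n\sim xa^\alpha$, the integer $n-a$ is a sum of $k_n-1$ ones and twos. So some composition of $n$ into $k_n$ parts has weight at least $q_ae^{-Ck_n}$.

On the other hand, $(1-\varepsilon)n\le N$ for large $i$. So the compositions with all parts at most $(1-\varepsilon)n$ have total weight at most $n^{k_n}e^{\ell n}$. Hence

$$
\log\mathrm P_{n,k_n}(R_{1n}\le1-\varepsilon)\le\ell\,\big(CN^\alpha\log N-N/i^2\big)\to-\infty,
$$

contrary to (4.1). Thus $s^*>-\infty$, and (4.3) is available.

*The function $L$ is bounded above on $(-\infty,s^*)$.* Suppose not. Then $m(s)\uparrow\infty$ as $s\uparrow s^*$. This is clear if $s^*<\infty$. If $s^*=\infty$, it follows from $L(s)\ge js+\log q_j$ for every $j$.

For large $i$ define $s_i$ by $m(s_i)=2^i$, and put

$$
t_i=s_{i+1}-s_i,\qquad\Delta_i=L(s_{i+1})-L(s_i)\le2^{i+1}t_i.
$$

For infinitely many $i$ we have $\Delta_i\ge L_+/(2i^2)$, where $L_+=L(s_{i+1})\ge1$. For such $i$, the mean value theorem provides $s\in[s_i,s_i+t_i/2]$ with

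$$
m'(s)\le2^{i+1}/t_i\le4m(s)^2/\Delta_i.
$$

At this $s$ we have $v\le4/(K\Delta_i)\le8i^2/K$. This tends to $0$, since $K$ grows exponentially in $i$.

Let $u=\lfloor K^{3/4}\rfloor$. By (4.3), some $n'\in I_N$ satisfies $\mathrm P^s(S_{\kappa(n')-2u}=n')\ge1/(4N)$. Put $n=n'+3u$. By (2.2),

$$
k_n-(\kappa(n')-2u)=2u+o(u),
$$

so $3u$ is a sum of exactly this many ones and twos. Under $\mathrm P^s$, each of the values $1$ and $2$ has probability at least $ce^{-L_+}$. Therefore

$$
\mathrm P^s(S_{k_n}=n)\ge\exp(-CK^{3/4}L_+).
$$

Next, $n\ge Km/2$ gives $nt_i\ge K\Delta_i/4$. Chernoff's bound with parameter $t_i/2$ yields

$$
\mathrm P^s(X_1>\varepsilon n)\le\exp(\Delta_i-\varepsilon nt_i/2)\le\exp(-cKL_+/i^2).
$$

Consequently

$$
\mathrm P_{n,k_n}(R_{1n}>\varepsilon)\le k_n\exp\big(CK^{3/4}L_+-cKL_+/i^2\big)\to0,
$$

again contrary to (4.1).

Since $L(s)\ge s+\log q_1$, the boundedness of $L$ forces $s^*<\infty$. It also gives $\sum_jq_je^{s^*j}<\infty$. Normalising the weights $q_je^{s^*j}$ proves the lemma. $\square$

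**Proof of Lemma 4.4.** Let $\phi(\tau)=\sum_{j\le y}p_je^{\mathrm ij\tau}$. By Fourier inversion,

$$
\big|\mathrm P(S_k=n,X_k^*\le y)-\mathrm P(S_{k'}=n,X_{k'}^*\le y)\big|\le\int_{-\pi}^\pi|\phi^k-\phi^{k'}|\,\mathrm d\tau. \tag{5.1}
$$

For $|\tau|\le1/N_*$, (4.10) and the upper bound in (4.11) give

$$
|1-\phi(\tau)|\le2\mu(N_*)/N_*+4\bar F(N_*)\le N_*^{-\alpha+o(1)}.
$$

Since $|\phi^k-\phi^{k'}|\le|k-k'|\,|1-\phi|$, this range contributes at most

$$
N^{\alpha/2}N_*^{-1-\alpha+o(1)}\le N^{-1-3\alpha/10+o(1)}.
$$

For $1/N_*\le|\tau|\le\pi$, put $J=\max(2,1/|\tau|)$. Keeping only the terms with $j'=1$ and $j\le J$, we have

$$
1-|\phi(\tau)|^2\ge\sum_{j,j'\le y}p_jp_{j'}\big(1-\cos((j-j')\tau)\big)\ge c\tau^2\sum_{2\le j\le J}j^2q_j. \tag{5.2}
$$

For each $\eta\in(0,1)$ the last sum is at least $J^{1-\eta}(\mu(J)-\mu(J^{1-\eta}))$. It is also at least $4q_2$. By (4.10) it is therefore at least $cJ^{2-\alpha-\alpha^2/10}$ for all $J\ge2$. Hence

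$$
1-|\phi(\tau)|^2\ge cN_*^{-\alpha-\alpha^2/10}=cN^{-\alpha+\alpha^3/100}.
$$

So this range contributes at most $C\exp(-cN^{\alpha^3/100})$.

Thus (5.1) is $o(N^{-1-\alpha/4})$, uniformly in $N_*\le y\le\infty$. Subtracting from the case $y=\infty$ gives the same estimate for $A=(y,\infty)$. $\square$

**Proof of Lemma 4.5.** Let $\phi$ be the characteristic function of $q$. By (2.3), uniformly in $n$ and $z>0$,

$$
\int_{(0,z]}y\,\nu_n(\mathrm dy)\le Cz^{1-\alpha},\qquad\nu_n(z,\infty)\le Cz^{-\alpha}.
$$

So along the subsequence, for each fixed $r\ge0$,

$$
\phi(\tau/n)^{k_n-r}\to\exp\int(e^{\mathrm i\tau y}-1)\,\nu(\mathrm dy).
$$

For a large fixed $a$, (2.3) gives $\bar F(J/a)-\bar F(J)\ge cJ^{-\alpha}$ for large $J$. Hence $\sum_{2\le j\le J}j^2q_j\ge cJ^{2-\alpha}$ for all $J\ge2$. The calculation in (5.2) then gives $|\phi(\tau)|\le e^{-c|\tau|^\alpha}$ on $[-\pi,\pi]$.

It follows that the limiting characteristic function is bounded in modulus by $e^{-c|\tau|^\alpha}$, so $f_\nu$ exists and is smooth. By Fourier inversion and dominated convergence,

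$$
\sup_{j\in\mathbb Z}\big|n\,\mathrm P(S_{k_n-r}=j)-f_\nu(j/n)\big|\to0. \tag{5.3}
$$

The density $f_{\nu/2}$ is smooth for the same reason. A driftless subordinator whose Lévy measure has support accumulating at $0$ has marginal support $[0,\infty)$ [13, Theorem 24.10]. So $f_{\nu/2}$ is positive on an open dense subset of $(0,\infty)$. Hence $f_\nu=f_{\nu/2}*f_{\nu/2}$ is positive on all of $(0,\infty)$.

Under $\mathrm P_{n,k_n}$, the expectation on the left of (2.1) equals

$$
\frac{k_n!}{(k_n-r)!}\sum_{j_1,\dots,j_r}\varphi\Big(\frac{j_1}n,\dots,\frac{j_r}n\Big)\,q_{j_1}\cdots q_{j_r}\,
\frac{\mathrm P(S_{k_n-r}=n-j_1-\dots-j_r)}{\mathrm P(S_{k_n}=n)}.
$$

By (5.3) and vague convergence, this tends to the right side of (2.1). The sums in (2.1) are continuous functions on $\nabla$. Together with the constants they span an algebra that separates points. The Stone–Weierstrass theorem gives the convergence in law. $\square$

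**Proof of Lemma 4.6.** Choose the tags in increasing order of $b$. Let $b$ have level $i$, and write $d=d_i$. Call a permitted term *large* if its modulus exceeds $h_i$.

A tag of level $i'\le i$ is at most $\Omega_i2^{-\alpha(i-i')/2}h_i$, so it can be large only if $i-i'<2^{d+1}/\alpha$. Each such level has at most $2^d$ base points. There are also at most $4\cdot2^d+1$ large permitted powers of two. So there are at most $C4^d$ large terms, with $C$ depending only on $\alpha$.

The large terms of $z$ therefore add up to one of at most $(C4^d+1)^{d^6}$ values $z'$. The other terms contribute at most $d^6h_i$ in modulus. It is enough to ensure that $|u\zeta(b)-z'|>2d^6h_i$ for all $u$ and $z'$.

Each pair $(u,z')$ excludes at most $5d^6h_i$ integers. The total number excluded is at most

$$
5d^{12}(C4^d+1)^{d^6}h_i,
$$

which is less than $\lfloor2^{2^d}h_i\rfloor$ when $d$ is large. So an admissible tag remains. $\square$
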